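\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cK}{\mathcal K}
\newcommand{\hK}{\widehat{\mathcal K}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\Reach}{\mathscr R}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Symmetry and an instability threshold in the control of the complex Ginzburg--Landau equation by one spatially uniform gain}
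\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complex Ginzburg--Landau equation on a torus of any dimension $d$, with a single real bilinear control that does not depend on the space variable. The outcome depends on the sign of an explicit function $\kappa$ of the two dispersion coefficients. The region $\kappa>0$ strictly contains the Benjamin--Feir unstable region. There we prove that, for every nonconstant initial state in $H^s$, $s>d/2$, with nonzero mean, the $H^s$-closure of the set reachable in free time consists exactly of the states having all the Euclidean symmetries of the initial state. In particular, every target can be approximated from an explicit open dense set of initial states. If $\kappa<0$, no control prevents nearly constant states from synchronizing exponentially fast, so controllability fails on an open set. The curves $\kappa=0$ and controllability in small time are not treated.
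\end{abstract}

\section{Introduction}
\subsection{Model and controllability concepts}
The complex Ginzburg--Landau (CGL) equation describes an extended medium near the onset of oscillations \cite{AK}. The easiest way to act on such a medium is to vary a global parameter, such as the gain of a laser. On $\T^d=\R^d/2\pi\mathbb Z^d$ this leads to the system
\begin{equation}\label{cgl}
\partial_t\psi=V\psi+(1+i\nu)\Delta\psi-(1+i\mu)|\psi|^{2\sigma}\psi+(1+iR)u(t)\psi,\qquad \psi(0)=\psi_0 .
\end{equation}
The integers $d,\sigma\ge1$ and the numbers $V\ge0$ and $\nu,\mu,R\in\R$ are fixed. The only control is the real function $u$ of time. The state space is $H^s=H^s(\T^d;\C)$ with $s>d/2$, and $\mathcal R_t(\psi_0,u)$ denotes the solution at time $t$, when it exists.

Zeng and Zhang \cite{ZZ} considered \eqref{cgl} with $u(t)$ replaced by $\langle u(t),Q(x)\rangle$, where the span of the components of $Q$ contains the constants and $2d$ trigonometric functions. Their main results are that $0$ and, for $R=-\nu$, the states $e^{(1-i\nu)\theta}\psi_0$ with $\theta$ real and smooth can be approached in small time. They leave open the description of the reachable set in $H^s$ \cite[Section 4.2]{ZZ}. Their argument for the target $0$ uses only the constant profile. We ask what else this profile can do on its own.

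\begin{definition}
The set $\Reach(\psi_0)$ is the closure in $H^s$ of the set of states $\mathcal R_T(\psi_0,u)$, where $T>0$, $u\in L^2(0,T;\R)$, and the solution exists on $[0,T]$. System \eqref{cgl} is approximately controllable from $\psi_0$ if $\Reach(\psi_0)=H^s$.
\end{definition}

There is an evident obstruction. Let $\Sym(\psi_0)$ be the group of isometries $g$ of $\R^d$ such that $\psi_0\circ g=\psi_0$. The control does not distinguish between points, so every state in $\Reach(\psi_0)$ is invariant under $\Sym(\psi_0)$.

\subsection{Notation}
\begin{itemize}
\item $\alpha=1+i\nu$, $\beta=1+i\mu$, $\gamma=1+iR$, and $S_t=e^{t\alpha\Delta}$.
\item Tori carry their normalized measure, and $\langle f\rangle$ is the mean of $f$.
\item $X$ and $X_\C$ are the real and complex Wiener algebras, with norm $\|f\|=\sum_k|\hat f(k)|$, and $X_0=\{f\in X:\langle f\rangle=0\}$. Note that $H^s\subset X_\C$ and that $S_t$ is a contraction of $X_\C$.
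\item $\Sigma\subset\mathbb N$ is the set of positive eigenvalues of $-\Delta$. We write $E_\la$ for the real eigenspace, $\Pi_\la$ for the spectral projection, and $f_\la=\Pi_\la f$. For finite $\Lambda\subset\Sigma$, the corresponding sums are $E_\Lambda$ and $\Pi_\Lambda$. The spectrum of $f$ is $\{\la:f_\la\neq0\}$.
\end{itemize}

\subsection{Main results}
Set
\begin{equation}\label{kappa}
m(t)=\re(\bar\beta e^{-\alpha t})=e^{-t}(\cos\nu t-\mu\sin\nu t),\qquad
\kappa=\kappa(\nu,\mu)=\sup_{t>0}\frac{\log|m(t)|}{t}.
\end{equation}

\begin{theorem}\label{thmA}
Assume that $\kappa>0$. Let $s>d/2$, and let $\psi_0\in H^s$ be nonconstant with $\langle\psi_0\rangle\ne0$. Then
\begin{equation}\label{main}
\Reach(\psi_0)=\{\psi\in H^s:\ \psi\circ g=\psi\ \text{ for all } g\in\Sym(\psi_0)\}.
\end{equation}
In particular, \eqref{cgl} is approximately controllable from a state with nonzero mean if and only if no isometry of $\T^d$ other than the identity fixes that state. The states with nonzero mean and no such symmetry form an open dense subset of $H^s$.
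\end{theorem}

\begin{theorem}\label{thmB}
Assume that $\kappa<0$. There are $\delta,C>0$ with the following property. If $\psi_0\in H^s$ has nonzero mean and $\|\psi_0/\langle\psi_0\rangle-1\|\le\delta$, then for every $u\in L^2_{\rm loc}([0,\infty);\R)$ the solution satisfies
\[
\Big\|\frac{\psi(t)}{\langle\psi(t)\rangle}-1\Big\|\le Ce^{\kappa t/2}\Big\|\frac{\psi_0}{\langle\psi_0\rangle}-1\Big\|
\]
as long as it exists. Hence \eqref{cgl} is not approximately controllable from $\psi_0$.
\end{theorem}

\begin{remark}
The sign of $\kappa$ is explicit. We have $\kappa(0,\mu)=-1$ and $\kappa(-\nu,-\mu)=\kappa(\nu,\mu)$, so let $\nu>0$. Since $m'(0)=-(1+\mu\nu)$, we have $\kappa>0$ in the Benjamin--Feir region $1+\mu\nu<0$. If $1+\mu\nu>0$, the largest local maximum of $|m|$ on $(0,\infty)$ is
\[
\mathfrak m=\nu\sqrt{\frac{1+\mu^2}{1+\nu^2}}\,\exp\Big(-\frac{\pi/2+\arctan\nu-\arctan\mu}{\nu}\Big),
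\]
and $\kappa$ has the sign of $\mathfrak m-1$. For instance, $\kappa(3,3)>0$. Thus the two theorems cover all parameters outside the curves $1+\mu\nu=0$ and $\mathfrak m=1$.
\end{remark}

\begin{remark}
For $\kappa>0$ and any $\varepsilon\ne0$, the state $1+\varepsilon\sum_{j=1}^d je^{ix_j}$ can be steered near every target, whatever the zeros, vortices or winding numbers of the target. Theorem \ref{thmA} also applies to the system of \cite{ZZ}, by switching off all profiles but the constant one. For $\kappa>0$, in free time and for an open dense set of data, the reachable set of that system is therefore dense in $H^s$. No saturation hypothesis and no condition on $R$ are needed.
\end{remark}

\begin{remark}
In contrast with \cite{ZZ}, our control time is not small. It depends on the initial state, the target and the accuracy. The hypothesis on the mean cannot simply be dropped: for $d=1$ the state $e^{ix}$ is fixed by no nontrivial isometry of the circle, yet the solution stays in $\C e^{ix}$.
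\end{remark}

\subsection{Methodology}
By making the amplitude very small or very large, the control selects either the linear flow $S_t$ or the flow of the nonlinear term. In the limit the latter projects the state onto functions of constant modulus. Alternating the two flows gives maps acting on the phase $\chi$ of a state $e^{i\chi}$. The simplest of them multiplies $\chi_\la$ by $m(t\la)$ to first order, so $\kappa>0$ means that any given frequency can be amplified.

There are no control profiles to start a saturation argument. Their role is taken by the spectral components of the state itself. We study the cone $\cT$ of directions in which reachable phases approach the constants, and proceed in four steps.
\begin{enumerate}
\item The cone $\cT$ contains a trigonometric polynomial $v$ with exactly the symmetries of $\psi_0$. This needs care, since the asymmetry of $\psi_0$ may lie in modes that diffusion damps faster than the harmonics of the other modes.
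\item The phase maps commute to first order but not to second order. This makes $\cT$ stable under certain quadratic operations. They produce modulated waves $ap_n$, where $p_n$ has high frequency and $a$ ranges over a dense algebra of symmetric functions.
\item The instability brings these waves to an amplitude independent of $n$. They then shift the local mean phase by an amount that depends on $a(x)$ and can cover the whole circle.
\item By parabolic smoothing, weak limits of reachable states are approximately reachable. This converts control of the phase into control of the state.
\end{enumerate}
Theorem \ref{thmB} follows from a norm that neither of the two linearized flows increases.

\subsection{Related literature}
For the CGL equation with localized additive controls, see \cite{RZ,XZ}. The saturation method goes back to Agrachev and Sarychev \cite{AS}, and its bilinear form to Duca and Nersesyan \cite{DN}. It gives small-time approximate controllability of the nonlinear heat equation between states of the same sign \cite{DPU} and of linear Schr\"odinger equations in $L^2$ \cite{BP}. Recently Nersesyan treated the nonlinear Schr\"odinger equation in $H^s$, between nowhere vanishing states of equal mass on $\T^d$ \cite{N1} and between all states of equal positive mass on the circle \cite{N2}. The closest work to ours is \cite{ZZ}. All these bilinear results use nonconstant profiles satisfying a saturation condition. To our knowledge, the reachable set of \eqref{cgl} has not been determined before.

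It is well known in physics that global actions can create or suppress patterns. See \cite{BM} for global feedback and \cite{SLV,Per} for the Faraday instability under modulation of the nonlinearity or the gain. The instability that we exploit when $1+\mu\nu>0$ is of this kind.

Several of our tools are borrowed. The phase below is the isochronal phase of oscillator theory \cite{Ku}, and the alternation of diffusion and projection recalls the scheme of \cite{MBO}. Lemmas \ref{contract} and \ref{expand} are forms of the classical constructions of Koenigs and Poincar\'e. Lemma \ref{algebra} is an elementary case of the correspondence between Laplacian algebras and submetries \cite{MR,LMR}. The norm in Section \ref{secB} is an extremal norm of the type introduced by Barabanov \cite{Ba}.

\subsection{Organization}
Section \ref{secaux} introduces the limiting flows and the phase maps. Theorems \ref{thmA} and \ref{thmB} are proved in Sections \ref{secA} and \ref{secB}. Section \ref{secC} contains concluding comments, and two lemmas on iterated maps are proved in the Appendix.

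\section{Auxiliary propositions}\label{secaux}
\subsection{Local well-posedness and limiting flows}
For $\psi_0\in H^s$ and $u\in L^2_{\rm loc}$, problem \eqref{cgl} has a unique maximal solution, continuous in time with values in $H^s$. If it exists on $[0,T]$, so do the solutions with nearby data, and they depend continuously on the data \cite[Proposition 2.1]{ZZ}. Concatenating controls, we obtain
\begin{equation}\label{trans}
\psi_1\in\Reach(\psi_0)\ \Longrightarrow\ \Reach(\psi_1)\subset\Reach(\psi_0).
\end{equation}
The flow of $\dot\psi=-\beta|\psi|^{2\sigma}\psi$ is $\mathcal N_t\psi=\psi(1+2\sigma t|\psi|^{2\sigma})^{-\beta/(2\sigma)}$. For $t\ge0$ this is a globally Lipschitz map of $\C$, hence of $L^2$. Let $\cK$ be the closure of $\Reach(\psi_0)$ in $L^2$.

\begin{proposition}\label{flows}
The set $\cK$ is invariant under $e^{\gamma c}$, $e^{Vt}S_t$ and $\mathcal N_t$ for $c\in\R$ and $t\ge0$. It is weakly sequentially closed in $L^2$, and $\cK\cap H^s=\Reach(\psi_0)$.
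\end{proposition}
\begin{proof}
For $\delta,\epsilon\ge0$ and $c\in\R$, consider
\[
\partial_t\phi=\delta(V+\alpha\Delta)\phi-\epsilon\beta|\phi|^{2\sigma}\phi+c\gamma\phi .
\]
The operators $S_{\delta t}$ are contractions of the algebra $H^s$, strongly continuous in $(\delta,t)$ up to $\delta=0$. By Duhamel's formula and Gronwall's inequality, existence on $[0,T]$ is an open condition on $(\delta,\epsilon,c)$, and the solution depends continuously on these parameters. If $\delta,\epsilon>0$ and $e^{2\sigma a}=\epsilon/\delta$, then $e^{\gamma a}\phi(t/\delta)$ solves \eqref{cgl} with $u=c/\delta$.

Letting $\delta=\epsilon\to0$ and using \eqref{trans}, we see that $\Reach(\psi_0)$ is invariant under $e^{\gamma c}$. Conjugation by $e^{\gamma a}$ is therefore allowed. With $c=0$, the limits $(\delta,\epsilon)\to(1,0)$ and $(\delta,\epsilon)\to(0,1)$ give invariance under $e^{Vt}S_t$ and $\mathcal N_t$. All three maps are continuous in $L^2$, so they preserve $\cK$.

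For $t>0$ the operator $e^{Vt}S_t:L^2\to H^s$ is compact. It thus sends any weak limit of elements of $\cK$ into $\Reach(\psi_0)$. Letting $t\to0$ proves the last two assertions.
\end{proof}

Put $\hK=\{\omega\psi:|\omega|=1,\ \psi\in\cK\}$ and
\[
N_\theta\psi=\psi\big(\theta+(1-\theta)|\psi|^{2\sigma}\big)^{-\beta/(2\sigma)},\qquad 0\le\theta\le1 .
\]
For $\theta>0$, $N_\theta$ is a constant multiple of some $\mathcal N_t$. So $\hK$ is weakly sequentially closed and invariant under nonzero complex scalars, $S_t$ and $N_\theta$. Letting $\theta\to0$, we also get $N_0\psi\in\hK$ for every continuous $\psi\in\hK$ without zeros.

\subsection{Phase maps}\label{secphase}
Until the end of Section \ref{secA} we assume the hypotheses of Theorem \ref{thmA}. In particular $\nu\ne0$.

We first remove the translation symmetries. Let $\Gamma\ne\{0\}$ be the subgroup of $\mathbb Z^d$ generated by the support of $\hat\psi_0$. A function is invariant under the translations in $\Sym(\psi_0)$ exactly when its frequencies lie in $\Gamma$. Such functions are functions on the flat torus $\T=\operatorname{span}_\R\Gamma/2\pi\Gamma^*$, where $\Gamma^*$ is the dual lattice. The linear parts of elements of $\Sym(\psi_0)$ preserve $\Gamma$, and $\Sym(\psi_0)$ induces the stabilizer $G$ of $\psi_0$ in the isometry group of $\T$. The group $G$ contains no nontrivial translation, so it is finite.

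From now on we work on $\T$. Scalar products of frequencies are still integers. By uniqueness, $\cK$ is contained in the space $L^2_G$ of $G$-invariant functions, and by Proposition \ref{flows} the identity \eqref{main} will follow from $\cK=L^2_G$.

For $\psi$ near $1$ let $\ph\psi=\im(\bar\beta\log\psi)$, so that $N_0\psi=e^{i\ph\psi}$. Define
\[
\cC=\{\chi\in X:e^{i\chi}\in\hK\},\qquad
F_{\tau,\theta}(\chi)=\ph\big(S_\tau N_\theta S_\tau e^{i\chi}\big)\quad(\tau>0,\ 0\le\theta\le1).
\]
The set $\cC$ is closed, and $\cC+\R=\cC$. We call the maps $F_{\tau,\theta}$ \emph{letters}, and their finite compositions \emph{words}. A word $F$ is real analytic near $0\in X$, jointly with its parameters $\theta$. It fixes $0$, commutes with isometries, and satisfies $F(\chi+c)=F(\chi)+c$. This identity extends $F$ to a neighbourhood of the constants. On that neighbourhood $F$ maps $\cC$ into $\cC$.

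We have $w=\beta\re w+i\im(\bar\beta w)$ for $w\in\C$, and
\begin{align*}
\log S_\tau e^w&=S_\tau w+\tfrac12\big(S_\tau(w^2)-(S_\tau w)^2\big)+O(\|w\|^3),\\
\log N_\theta e^w&=\theta w+i(1-\theta)\im(\bar\beta w)-\sigma\theta(1-\theta)\beta(\re w)^2+O(\|w\|^3).
\end{align*}
Hence every word has an expansion $F(\chi)=D_F\chi+B_F(\chi)+O(\|\chi\|^3)$ with
\[
D_F\chi=\sum_{\la\ge0}\ell_F(\la)\chi_\la,\qquad
B_F(\chi)=\sum_{\la\ge0}\ \sum_{\la_1,\la_2\in\Sigma}b_F(\la;\la_1,\la_2)\,\Pi_\la(\chi_{\la_1}\chi_{\la_2}),
\]
where $b_F$ is symmetric in $\la_1,\la_2$. The composition rules are
\begin{equation}\label{comp}
\ell_{F\circ F'}=\ell_F\ell_{F'},\qquad b_{F\circ F'}=\ell_F(\la)\,b_{F'}+\ell_{F'}(\la_1)\ell_{F'}(\la_2)\,b_F .
\end{equation}
For the letter $F_{\tau,\theta}$ the expansions above give
\begin{align}
\ell(\la)&=\theta m(2\tau\la)+(1-\theta)m(\tau\la)^2,\label{ell}\\
b&=\tfrac12\im\big(\bar\beta(e^{-2\alpha\tau(\la_1+\la_2)}-e^{-2\alpha\tau\la})\big)&&\text{if }\theta=1,\label{b1}\\
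b&=\sigma\theta(1-\theta)|\beta|^2e^{-2\tau\la}\sin(\nu\tau\la)\sin(\nu\tau\la_1)\sin(\nu\tau\la_2)&&\text{if }\la=\la_1+\la_2.\label{b2}
\end{align}
Each $D_F$ is compact, since $\ell_F(\la)\to0$. We call a letter \emph{regular} if $\ell$ has no zero in $\Sigma$. For fixed $\theta$, this holds for all but countably many $\tau$.

\begin{lemma}\label{filter}
Let $\Lambda\subset\Sigma$ be finite and nonempty.
\begin{enumerate}
\item[(i)] For each $\la\in\Sigma$ there is a letter $K_\la$, with $0<\theta<1$, such that $\ell(\la)=0$, $\partial_\theta\ell(\la)\ne0$, and $\ell\neq0$ on $\Sigma\setminus\{\la\}$.
\item[(ii)] Let $F^0$ be a word made of the $K_\la$, $\la\in\Lambda$, each used once, and possibly some regular letters. Then $F^0$ belongs to an analytic family of words $F^a$, indexed by small $a\in\R^\Lambda$, with $\ell_{F^a}=a$ on $\Lambda$.
\item[(iii)] For every $a\in\R^\Lambda$ there are arbitrarily small $\rho>0$ and words with $\ell=\rho a$ on $\Lambda$ and $|\ell|\le\rho^2/2$ on $\Sigma\setminus\Lambda$.
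\item[(iv)] Suppose that, for some $t>0$, $|m(t\la)|>1$ for all $\la\in\Lambda$. Then for every $a\in\R^\Lambda$ and $\eta>0$ there is a word with $\ell=a$ on $\Lambda$ and $|\ell|\le\eta$ on $\Sigma\setminus\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $m(2t)/m(t)^2=1-|\beta|^2\nu^2t^2+O(t^3)$. By analyticity, outside a countable set of $\tau$ the vector $(m(2\tau\la),m(\tau\la)^2)$ is linearly independent of the corresponding vector for each $\la'\ne\la$. Choose such a $\tau$ with $m(2\tau\la)<0$ and $m(\tau\la)\ne0$, and then the $\theta$ at which \eqref{ell} vanishes.

(ii) Vary the parameters $\theta$ of the letters $K_\la$. The Jacobian matrix of $(\ell(\la))_{\la\in\Lambda}$ at $F^0$ is diagonal and invertible, so the inverse function theorem applies. The multipliers of the resulting words are bounded uniformly in $a$.

(iii) Let $L=1+\max\Lambda$, and extend $a$ by zero to $\Lambda'=\Sigma\cap[1,2L]$. Take a large $t\in(2\pi/|\nu|)\mathbb N$, so that $m(t\la)=e^{-t\la}$ on $\Sigma$, and put $\rho=e^{-tL}$. The numbers $a'_\la=\rho e^{t\la}a_\la$ are small. Compose the word $F^{a'}$ given by (ii) for $\Lambda'$ with $F_{t/2,1}$. Its multiplier is $\rho a$ on $\Lambda'$ and $O(e^{-t}\rho^2)$ on $\Sigma\setminus\Lambda'$.

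(iv) Extend $a$ by zero to the finite set $\Lambda'=\{\la\in\Sigma:|m(t\la)|\ge1/2\}$. For large $j$, put $a'_\la=m(t\la)^{-j}a_\la$ and compose $F^{a'}$ with $j$ copies of $F_{t/2,1}$.
\end{proof}

\begin{lemma}\label{swap}
For $\la\in\Sigma\cup\{0\}$ and $\la_1,\la_2\in\Sigma$, there are regular letters $F,F'$ such that $b_{F\circ F'}\ne b_{F'\circ F}$ at $(\la;\la_1,\la_2)$.
\end{lemma}
\begin{proof}
Put $c_F=\ell_F(\la_1)\ell_F(\la_2)-\ell_F(\la)$. By \eqref{comp}, the difference of the two coefficients is $b_Fc_{F'}-b_{F'}c_F$. Regular letters are dense, so it suffices to show that $b$ and $c$ are linearly independent functions of $(\tau,\theta)$.

For $\theta=1$ both are finite sums of exponentials in $\tau$. Since $\nu\neq0$, the number $\alpha\la_1+\bar\alpha\la_2$ lies outside $\alpha\R\cup\bar\alpha\R$. Hence $e^{-2\tau(\alpha\la_1+\bar\alpha\la_2)}$ occurs in $c$ with a nonzero coefficient, and by \eqref{b1} it does not occur in $b$. It remains to see that $b\not\equiv0$. This follows from \eqref{b1} if $\la\ne\la_1+\la_2$, and from \eqref{b2} otherwise.
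\end{proof}

\subsection{Asymptotic properties of iterates}
The next two lemmas are proved in the Appendix. In the first, words act on $X_0$: the mean of the image is discarded. This convention is compatible with composition and preserves $\cC$.

\begin{lemma}\label{contract}
Let $F$ be a word with $\ell_F=\rho\in(0,1)$ on a finite set $\Lambda$ and $|\ell_F|\le\rho^2/2$ on $\Sigma\setminus\Lambda$. There is a map $\Xi$ from a ball about $0$ in $X_0$ to $E_\Lambda$ such that
\[
F^j(\chi)=\rho^j\,\Xi(\chi)+O(\rho^{2j})\quad\text{as }j\to\infty .
\]
It fixes $0$ and commutes with isometries. The Lipschitz constant of $\Xi-\Pi_\Lambda$ on the ball of radius $r$ is $O(r)$.
\end{lemma}

\begin{lemma}\label{expand}
Let $1<M_1\le M<M_1^2$, and let $D$ be a linear operator on a Banach space with $\|D\|\le M$. Suppose that $F(0)=0$ and that $F-D$ is $C_0r$-Lipschitz on the ball of radius $r$, for all $r\le r_0$. There are $r_1,C_1>0$, depending only on $M,M_1,C_0,r_0$, with the following property. If $0<\varrho\le r_1$, $Dh_{j+1}=h_j$ and $\|h_j\|\le\varrho M_1^{-j}$ for $j\ge0$, then $W=\lim F^j(h_j)$ exists and
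\begin{equation}\label{rate}
\|F^j(h_j)-W\|\le C_1\varrho^2(M/M_1^2)^j,\qquad j\ge0 .
\end{equation}
If $\|\chi_j-h_j\|=o(M^{-j})$ along a subsequence, then $F^j(\chi_j)\to W$ along it. The intermediate iterates of $h_j$, and of $\chi_j$ for large $j$, have norm at most $2\varrho\le r_0/2$.
\end{lemma}

\section{Approximate controllability}\label{secA}
Define the closed cone
\[
\cT=\Big\{v\in X_0:\ \liminf_{\varepsilon\to0^+}\varepsilon^{-1}\dist(\varepsilon v,\cC)=0\Big\}.
\]
It is invariant under every $D_F$. By Lemma \ref{filter}(iii),
\begin{equation}\label{mult}
v\in\cT\ \Longrightarrow\ a\cdot v:=\sum_{\la\in\Lambda}a_\la v_\la\in\cT\qquad(\Lambda\subset\Sigma\text{ finite},\ a\in\R^\Lambda).
\end{equation}
For each finite $\Lambda$, Lemma \ref{filter}(iii) also provides a word as in Lemma \ref{contract}. We denote the resulting map by $\Xi_\Lambda$. It sends small elements of $\cC\cap X_0$ into $\cT$. In Sections \ref{secseed} and \ref{secsat}, words act on $X_0$.

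\subsection{A direction with the symmetries of the initial state}\label{secseed}
Stabilizers are taken in the isometry group of $\T$. This group is compact, and its elements have finitely many linear parts. A function is fixed by no nontrivial translation exactly when its Fourier support generates $\Gamma$.

\begin{proposition}\label{seed}
The cone $\cT$ contains a trigonometric polynomial whose stabilizer is $G$.
\end{proposition}
\begin{proof}
Put $\phi_0=\psi_0/\langle\psi_0\rangle\in\hK$. Then $S_t\phi_0\to1$ in $X_\C$.

\textbf{Step 1. Excluding translations.} For large $t$, each Fourier coefficient of $\ph S_t\phi_0$ is analytic in $t$. Choose a large $t_1$ at which only the identically zero coefficients vanish. A translation $g$ fixing $\ph S_{t_1}\phi_0$ then fixes $\ph S_t\phi_0$ for all large $t$. If $g$ is nontrivial, then $f=\phi_0-\phi_0\circ g\ne0$. With $\la>0$ the bottom of the spectrum of $f$, we get
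\[
0=\ph S_t\phi_0-\ph S_t(\phi_0\circ g)=\im(\bar\beta e^{-\alpha\la t}f_\la)+o(e^{-\la t}),
\]
which is impossible since $\nu\ne0$.

Put $\phi=S_{t_1}\phi_0$, $\chi_*=\ph\phi$ and $q=|\phi|^{-2\sigma}$. These functions are real analytic. The stabilizer of $\phi$ is $G$, because $S_{t_1}$ is injective. The stabilizer $G_*\supset G$ of $\chi_*$ contains no nontrivial translation, so it is finite. We take $t_1$ so large that
\[
\phi^z=\sum_{\la\ge0}z^\la\phi_\la,\qquad -2\le z\le2,
\]
stays in a ball about $1$ in $X_\C$ on which all the maps $\ph\circ S_\tau\circ N_\theta$ are real analytic.

\textbf{Step 2. Transferring asymmetry from the modulus to the phase.} We find $\tau,\theta$ such that $\ph S_\tau N_\theta\phi$ has stabilizer $G$. Write $\theta=1/(1+\xi)$ with $\xi>0$. Up to a constant, $w=\log N_\theta\phi$ equals $i\chi_*-\frac{\beta}{2\sigma}\log(q+\xi)$. Hence, uniformly on $\T$ as $\tau\to0$,
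\[
\ph S_\tau N_\theta\phi=\chi_*+\tau Y_\xi+O(\tau^2),\qquad Y_\xi=\im\big(\bar\beta\alpha(\Delta w+\nabla w\cdot\nabla w)\big).
\]
Expanding gives, with coefficients independent of $\xi$,
\[
Y_\xi=Y^{(0)}+\frac{Y^{(1)}}{q+\xi}+\frac{Y^{(2)}}{(q+\xi)^2},\qquad
Y^{(1)}=-\frac{|\beta|^2}{2\sigma}\,(\nu\Delta q+2\nabla\chi_*\cdot\nabla q).
\]
Let $\mathcal Z$ be the finite-dimensional space of functions $b\cdot\nabla\chi_*$ with $b$ a constant vector.

Let $g\in G_*\setminus G$. Then $q\circ g\ne q$. In particular $q$ is nonconstant, and $Y^{(1)}\not\equiv0$ by the strong maximum principle. For $x$ in the dense open set where $Y^{(1)}(x)\ne0$ and $q(x)\ne q(gx)$, the rational function $\xi\mapsto Y_\xi(x)-Y_\xi(gx)$ has a pole at $-q(x)$. Infinitely many poles occur in this way, so these rational functions span an infinite-dimensional space. Consequently $Y_\xi-Y_\xi\circ g$ cannot lie in $\mathcal Z$ for all $\xi$. By analyticity it does so only for a discrete set of $\xi$. Fix $\xi$ such that
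\begin{equation}\label{notZ}
Y_\xi-Y_\xi\circ g\notin\mathcal Z\quad\text{for all }g\in G_*\setminus G .
\end{equation}

Suppose that, along a sequence $\tau\to0$, some $g_\tau\notin G$ fixes $\ph S_\tau N_\theta\phi$. After extraction, $g_\tau(x)=g(x+b_\tau)$ with $g\in G_*$ and $b_\tau\to0$. If $g\in G$, then the nontrivial translation by $b_\tau$ fixes $\ph S_\tau N_\theta\phi$. This is impossible for small $\tau$, since finitely many nonzero Fourier coefficients of $\chi_*$ have frequencies generating $\Gamma$. If $g\notin G$, we have
\[
\chi_*(\cdot+b_\tau)-\chi_*=\tau(Y_\xi-Y_\xi\circ g)+o(\tau).
\]
As $b\mapsto b\cdot\nabla\chi_*$ is injective, $b_\tau=O(\tau)$. Dividing by $\tau$ contradicts \eqref{notZ}. We may therefore fix $\tau>0$ and $\theta$ as announced.

\textbf{Step 3. A polynomial lower bound for the asymmetry.} Let $\chi^z$ be $\ph S_\tau N_\theta\phi^z$ minus its mean. It is $G$-invariant and analytic in $z\in(-2,2)$. It vanishes at $z=0$, where its Taylor coefficients are trigonometric polynomials, and $\chi^1$ has stabilizer $G$. We claim that there are $c>0$ and $L\in\mathbb N$ such that, for all small $z>0$, every group of isometries $G'\supsetneq G$ contains an element $g$ with
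\begin{equation}\label{poly}
\|\chi^z-\chi^z\circ g\|\ge cz^L .
\end{equation}

Choose finitely many generators $k_i$ of $\Gamma$ in the Fourier support of $\chi^1$. If $G'$ contains a nontrivial translation, some multiple $b$ of it satisfies $|e^{ik_i\cdot b}-1|\ge1$ for some $i$. The left side of \eqref{poly} is then at least $|\widehat{\chi^z}(k_i)|$. This coefficient is a nonzero analytic function of $z$, so it has finite order at $0$.

Otherwise $G'$ contains an element $g$ whose linear part $A$ is not that of an element of $G$. Then $\chi^1\circ A$ is not a translate of $\chi^1$. By the Stone--Weierstrass theorem and averaging, two distinct translation orbits are separated by a translation-invariant polynomial $I$ in finitely many Fourier coefficients. Thus $I(\chi^z)-I(\chi^z\circ A)$ is a nonzero analytic function of $z$ for a suitable $I$ depending only on $A$. It equals $I(\chi^z)-I(\chi^z\circ g)=O(\|\chi^z-\chi^z\circ g\|)$. There are finitely many $i$ and $A$, so the claim follows.

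\textbf{Step 4. Conclusion.} Choose a finite $\Lambda$ with $\|\chi^z-\Pi_\Lambda\chi^z\|=O(z^{L+1})$. Take $z=e^{-t}$ with $t\in(2\pi/|\nu|)\mathbb N$ large. Then $\phi^z=S_t\phi$, so $\chi^z\in\cC$. Hence $v=\Xi_\Lambda(\chi^z)$ is a $G$-invariant element of $\cT\cap E_\Lambda$.

If $v\circ g=v$, then $\Xi_\Lambda(\chi^z)=\Xi_\Lambda(\chi^z\circ g)$. By Lemma \ref{contract}, $f=\chi^z-\chi^z\circ g$ satisfies $\|\Pi_\Lambda f\|\le\frac12\|f\|$ when $z$ is small. So $\|f\|\le2\|f-\Pi_\Lambda f\|=O(z^{L+1})$, uniformly in $g$. By \eqref{poly}, the stabilizer of $v$ is $G$ for small $z$.
\end{proof}

\subsection{Saturation}\label{secsat}
\begin{lemma}\label{quad}
Let $v\in\cT$ be a trigonometric polynomial, and let $\la,\la_1,\la_2\in\Sigma$ with $\la\notin\{\la_1,\la_2\}$. Then $v+t\,\Pi_\la(v_{\la_1}v_{\la_2})\in\cT$ for all $t\in\R$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a finite set containing $\la,\la_1,\la_2$ and the spectrum of $v$. Let $K$ be a composition of the letters $K_{\la'}$, $\la'\in\Lambda\setminus\{\la\}$. With $F,F'$ from Lemma \ref{swap}, put $F^0=K\circ F\circ F'\circ K_\la$. By \eqref{comp}, exchanging $F$ and $F'$ changes $b=b_{F^0}(\la;\la_1,\la_2)$ by
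\[
\pm\,\ell_K(\la)\,\ell_{K_\la}(\la_1)\,\ell_{K_\la}(\la_2)\,(b_{F\circ F'}-b_{F'\circ F})\ne0 .
\]
We may thus assume $b\ne0$. Let $F^a$ be the family of Lemma \ref{filter}(ii), and set $B=\Pi_\Lambda B_{F^0}$.

Let $\chi\in\cC\cap X_0$ be small and $y=\Xi_\Lambda(\chi)$. By Lemma \ref{contract}, $\cC$ contains elements $\varepsilon y+\varepsilon^2w_\varepsilon$ with $w_\varepsilon$ bounded, along a sequence $\varepsilon\to0$. For any $a\in\R^\Lambda$,
\[
F^{\varepsilon a}(\varepsilon y+\varepsilon^2w_\varepsilon)=\varepsilon^2\big(a\cdot y+D_{F^0}w_\varepsilon+B_{F^0}(y)\big)+O(\varepsilon^3).
\]
Since $D_{F^0}$ is compact, the bracket has a limit point, which lies in $\cT$. Applying $\Pi_\Lambda$, which annihilates $D_{F^0}$, we get
\begin{equation}\label{aB}
a\cdot y+B(y)\in\cT\quad\text{for all }a\in\R^\Lambda .
\end{equation}
This extends to every $y\in\cT\cap E_\Lambda$. Indeed, there are $\chi_j=\varepsilon_jy+o(\varepsilon_j)$ in $\cC\cap X_0$, and then $\Xi_\Lambda(\chi_j)=\varepsilon_jy+o(\varepsilon_j)$. Apply \eqref{aB} to these elements with $\varepsilon_ja$ in place of $a$, and divide by $\varepsilon_j^2$.

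Let $D,D'$ be invertible spectral multipliers on $E_\Lambda$. Apply \eqref{aB} to $Dy$ with $a=(D'D)^{-1}$, and then apply $D'$. By \eqref{mult}, $y+D'B(Dy)\in\cT$. As $\cT$ is closed, this also holds for noninvertible $D,D'$. Starting from $v$, use it first with $(D,D')=(\Pi_{\la_1}+\Pi_{\la_2},\,t\Pi_\la)$ and then with $(\Pi_{\la_1}-\Pi_{\la_2},\,-t\Pi_\la)$. The first move does not alter the components $\la_1,\la_2$, so the result is $v+4tb\,\Pi_\la(v_{\la_1}v_{\la_2})$.
\end{proof}

Fix $v$ as in Proposition \ref{seed}, and let $\la_*$ be the top of its spectrum. Let $\cA$ be the smallest real algebra that contains $1$ and $v$ and is stable under $\Delta$. It consists of $G$-invariant trigonometric polynomials. It is stable under each $\Pi_\la$ and under $(f,h)\mapsto\nabla f\cdot\nabla h$. Define the real eigenfunctions
\[
p_n(x)=\sum_{|k|^2=\la_*}\hat v(k)^ne^{ink\cdot x}\in E_{n^2\la_*}.
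\]

\begin{proposition}\label{sat}
There is a vector space $U\subset\cT$, stable under each $\Pi_\la$, such that every $a\in\cA$ satisfies $ap_n\in U$ for all large $n$.
\end{proposition}
\begin{proof}
\textbf{Step 1. Definition of $U$.} Let $\mathcal S$ be the set of real trigonometric polynomials $w$ with spectrum in $(\la_*,\infty)$ and $v+w\in\cT$. It contains $0$. Set
\[
U=\{h:\ \mathcal S+\R h\subset\mathcal S\},\qquad U^+=U+\operatorname{span}\{v_\la:\la\in\Sigma\}.
\]
Then $U$ is a vector space, and $U\subset\mathcal S\subset\cT$ by \eqref{mult}. For $\la>\la_*$, both $I+\Pi_\la$ and its inverse preserve $\mathcal S$. Hence $U$ is stable under $\Pi_\la$. We claim that
\begin{equation}\label{prod}
h_i\in U^+\cap E_{\la_i},\quad\la>\la_*,\quad\la\notin\{\la_1,\la_2\}\quad\Longrightarrow\quad\Pi_\la(h_1h_2)\in U .
\end{equation}
Put $P(y)=\Pi_\la(y_{\la_1}y_{\la_2})$, and let $w\in\mathcal S$ and $h\in U$. Adding $h$, applying Lemma \ref{quad} and subtracting $h$ gives $w+tP(v+w+h)\in\mathcal S$. This move changes only the component $\la$, on which $P$ does not depend. Repeating it, we find
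\[
w+\operatorname{span}\{P(v+w+h):h\in U\}\subset\mathcal S .
\]
If $\la_i\le\la_*$, then $h_i$ is a multiple of $v_{\la_i}$; otherwise $h_i\in U$. Taking finite differences of $P$ at $v+w$ in the directions $h_i$ of the second kind shows that the span contains $\Pi_\la(h_1h_2)$. This proves \eqref{prod}.

\textbf{Step 2. An algebra of amplitudes.} Let $\mathcal B$ be the vector space of real trigonometric polynomials $f$ such that $fp_n\in U$ for all large $n$. We show that $\cA\subset\mathcal B$.

By strict convexity of the ball, $p_{n+1}=\Pi_{(n+1)^2\la_*}(p_1p_n)$. Since $p_1=v_{\la_*}$, \eqref{prod} gives $p_n\in U$ for $n\ge2$. So $1\in\mathcal B$.

The frequencies of $v_\la p_n$ are $nk+l$ with $|k|^2=\la_*$ and $|l|^2=\la$. As $k\cdot l$ is an integer, $|nk+l|^2-n^2\la_*=2nk\cdot l+\la$ is nonzero for $2n>\la$. Thus \eqref{prod} applies to every component of $v_\la p_n$ for large $n$, and $v\in\mathcal B$.

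Let $f,h\in\mathcal B$, and write a large $n$ as $n_1+n_2$ with $|n_1-n_2|\le1$. Let $\Pi^n$ be the sum of the $\Pi_\la$ with $|\sqrt\la-n\sqrt{\la_*}|\le\sqrt n$. For distinct $k,k'$ with $|k|^2=|k'|^2=\la_*$ we have $|n_1k+n_2k'|\le n(\sqrt{\la_*}-c)$, with $c>0$ independent of $n$. Therefore, by \eqref{prod},
\[
fhp_n=\Pi^n(fp_{n_1}\cdot hp_{n_2})\in U .
\]
So $\mathcal B$ is an algebra. Finally, $U$ contains
\[
q_n:=(\Delta+n^2\la_*)(fp_n)=p_n\Delta f+2\nabla f\cdot\nabla p_n
\quad\text{and}\quad
\Pi^n(q_{n_1}p_{n_2})=p_n\Delta f+\frac{2n_1}{n}\nabla f\cdot\nabla p_n .
\]
Hence $p_n\Delta f\in U$ for large $n$, and $\mathcal B$ is stable under $\Delta$.
\end{proof}

\begin{lemma}\label{algebra}
Let $c>0$. Every $G$-invariant measurable $a:\T\to[-c,c]$ is an $L^2$-limit of elements of $\cA$ with values in $[-c,c]$.
\end{lemma}
\begin{proof}
For $k$ in the support of $\hat v$, put $z_k=\hat v(k)e^{ik\cdot x}$. The power sums $\sum_{|k|^2=\la}z_k^n=\Pi_{n^2\la}(v_\la^n)$ belong to $\cA$. Take a point where the $z_k$ are pairwise distinct. If a vector $\xi$ is orthogonal there to the gradients of all the power sums, then $\sum_{|k|^2=\la}(\xi\cdot k)z_k^n=0$ for all $n\ge1$ and all $\la$. By Vandermonde's determinant, $\xi\cdot k=0$ for all $k$, so $\xi=0$. Hence there are $f_1,\dots,f_{\dim\T}\in\cA$ with
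\[
J=\det(\nabla f_i\cdot\nabla f_j)\in\cA\setminus\{0\}.
\]

Suppose that $J(x)\ne0$ and that all elements of $\cA$ agree at $x$ and $y$. Then $f=(f_i)$ is an analytic chart near both points. The coordinate vector fields $\partial/\partial f_i$ are combinations of the $\nabla f_j$ with coefficients in $\cA[J^{-1}]$, so they preserve this algebra. Thus each $h\in\cA$ has the same Taylor series in the chart at $x$ as in the chart at $y$. The local map $g$ defined by $g(x)=y$ and $f\circ g=f$ therefore satisfies $h\circ g=h$ near $x$. Taking $h=\nabla f_i\cdot\nabla f_j$ shows that $g$ is a local isometry, hence the restriction of a Euclidean motion. By analyticity this motion fixes $v$. Since the support of $\hat v$ generates $\Gamma$, it descends to $\T$ and belongs to $G$. So $y\in Gx$.

By the Stone--Weierstrass theorem, the uniform closure of $\cA$ contains every continuous $G$-invariant function that vanishes on $\{J=0\}$. This set is closed, $G$-invariant and of measure zero, and the lemma follows.
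\end{proof}

\subsection{Amplification}
From now on we keep the means of phases. Since $\kappa>0$, there is $t_*>0$ such that $m_*=m(t_*)$ satisfies
\[
M:=|m_*|=\max_{t\ge0}|m(t)|>1 .
\]
Fix $M_1\in(\sqrt M,M)$. Consider the letters $A_n(\chi)=\ph\big(S_{t_*/(n^2\la_*)}e^{i\chi}\big)$, with derivatives $D_n$ at $0$. As $S_t$ is a contraction fixing $1$, they satisfy the hypotheses of Lemma \ref{expand} with constants independent of $n$. The same constants work for $A_1$ acting in the second variable on the Wiener algebra of $\T\times\T$. Let $r_1$ be the corresponding radius.

By compactness there is $e\in E_{\la_*}$ with $\|e\|=1$ such that $p_n/\|p_n\|-e(n\,\cdot)\to0$ in $X$ along a sequence of integers $n$. All limits in $n$ are taken along this sequence. Lemma \ref{expand} defines a continuous curve
\[
W(c)=\lim_{j\to\infty}A_1^j(m_*^{-j}ce)=ce+O(c^2),\qquad|c|\le r_1,
\]
and $A_1(W(c/m_*))=W(c)$.

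For a continuous function $\Phi(x,y)$ on $\T\times\T$, put $\iota_n\Phi(x)=\Phi(x,nx)$. Let $S^y_t$ denote $S_t$ acting in $y$. Then
\begin{equation}\label{two}
S_{t/n^2}\,\iota_n\Phi-\iota_nS^y_t\Phi\to0 .
\end{equation}
This is clear for trigonometric polynomials. By density it holds in $X_\C$ for $\Phi$ in the Wiener algebra, and in $L^2$ for continuous $\Phi$.

Let $\cK_2$ be the set of continuous $\Phi$ such that $\dist_{L^2}(\iota_n\Phi,\hK)\to0$. It is closed under uniform limits. It is invariant under $S^y_t$, under $N_\theta$ for $\theta>0$, and hence under $N_0$ at functions without zeros. Consequently, if $e^{i\chi}\in\cK_2$ and a word $F$ is defined at every $\chi(x,\cdot)$, then $e^{iF(\chi(x,\cdot))(y)}\in\cK_2$. Since $\iota_n\Phi$ converges weakly to its mean in $y$, we also have
\begin{equation}\label{mean}
\Phi\in\cK_2\ \Longrightarrow\ \int_\T\Phi(\cdot,y)\,dy\in\hK .
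\end{equation}

\begin{proposition}\label{ampl}
If $a\in\cA$ and $\sup|a|\le r_1$, then $e^{iW(a(x))(y)}\in\cK_2$.
\end{proposition}
\begin{proof}
Since $W(c)=A_1^j(W(m_*^{-j}c))$, we may assume that $\|a\|\le r_1$. We may also assume $a\neq0$, as $1\in\hK$.

Fix a large $n$. Then $h=ap_n/\|p_n\|$ lies in $U$. Its spectrum $\Lambda$ consists of numbers $n^2\la_*+O(n)$, so $|\ell_{A_n}|\ge M_1$ on $\Lambda$ and Lemma \ref{filter}(iv) applies to $\Lambda$. Put $\mathcal Y=\operatorname{span}\{h_\la:\la\in\Lambda\}\subset U\subset\cT$. We first show that
\begin{equation}\label{second}
\dist(f,\cC)\le C_n\|f\|^2\quad\text{for all small }f\in\mathcal Y .
\end{equation}
Fix a word $F$ with $\ell_F=2$ on $\Lambda$ and $|\ell_F|\le1$ elsewhere. The set $\cC$ contains elements $\varepsilon_if+o(\varepsilon_i)$ with $\varepsilon_i\to0$. After extraction, $\varepsilon_i=c_i2^{-j_i}$ with $c_i\to c\in[1,2]$. A word with $\ell=1/c$ on $\Lambda$ turns them into elements $2^{-j_i}f+o(2^{-j_i})$ of $\cC$. Apply Lemma \ref{expand} to $F$ and the sequence $2^{-j}f$, with both rates equal to $2$. The limit lies in $\cC$, and \eqref{rate} with $j=0$ gives \eqref{second}.

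The functions $h_j=D_n^{-j}h\in\mathcal Y$ satisfy $\|h_j\|\le r_1M_1^{-j}$. By \eqref{second}, $\dist(h_j,\cC)=O(M_1^{-2j})=o(M^{-j})$. Lemma \ref{expand}, now applied to $A_n$, shows that
\[
W_n:=\lim_{j\to\infty}A_n^j(h_j)\in\cC .
\]
The constant $C_n$ plays no further role.

For fixed $j$ and $n\to\infty$, we have $h_j-\iota_n\big(m_*^{-j}a(x)e(y)\big)\to0$ in $X$. Using \eqref{two} $j$ times gives
\[
A_n^j(h_j)-\iota_nA_1^j\big(m_*^{-j}a(x)e(y)\big)\to0,
\]
where $A_1$ acts in $y$. The estimate \eqref{rate} is uniform in $n$ and also holds on $\T\times\T$. Letting $j\to\infty$, we conclude that $W_n-\iota_n[W(a(x))(y)]\to0$ in $X$.
\end{proof}

The oscillations obtained so far are small. The next lemma uses them to produce a large shift of the mean phase.

\begin{lemma}\label{cell}
There are $c_0\in(0,r_1]$ and a word $F_*$, defined at $W(c)$ for $|c|\le c_0$, such that the convex hull of the continuous curve
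\[
z(c)=\big\langle e^{iF_*(W(c))}\big\rangle,\qquad|c|\le c_0,
\]
contains the disc $\{|z|\le1/2\}$.
\end{lemma}
\begin{proof}
Take $F,F'$ from Lemma \ref{swap} for the triple $(0;\la_*,\la_*)$. Lemma \ref{filter}(iv) gives a word $F''$ such that $F_0=F''\circ F\circ F'$ has $\ell(\la_*)=-1$ and $|\ell|\le1/2$ on $\Sigma\setminus\{\la_*\}$. Since $\ell_{F''}(0)=1$, after possibly exchanging $F$ and $F'$ we have $b_{F_0}(0;\la_*,\la_*)\ne0$. By \eqref{comp}, the word $F_1=F_0\circ F_0$ satisfies
\[
\ell(\la_*)=1,\qquad|\ell|\le\tfrac14\text{ on }\Sigma\setminus\{\la_*\},\qquad b_{F_1}(\la_*;\la_*,\la_*)=0,\qquad b:=b_{F_1}(0;\la_*,\la_*)\ne0 .
\]

Write $\chi=\omega+f+w$ with $\omega=\langle\chi\rangle$ and $f=\chi_{\la_*}$. Let $|f|$ be the $L^2$ norm, and use primes for the components of $F_1(\chi)$. Fix a large $C_2$ and then a small $\eta\in(0,1)$. If $|f|\le\eta$ and $\|w\|\le C_2|f|^2$, then
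\begin{equation}\label{normal}
f'=f+O(|f|^3),\qquad\omega'=\omega+b|f|^2+O(|f|^3),\qquad\|w'\|\le\big(\tfrac14C_2+C\big)|f|^2\le C_2|f'|^2,
\end{equation}
where $C$ does not depend on $C_2$. Since $W(c)=ce+O(c^2)$, the two conditions hold at $W(c)$ for small $c$.

Let $\omega_j(c),f_j(c)$ be the components of $F_1^j(W(c))$, and put $s_j(c)=\sum_{i<j}|f_i(c)|^2$. If $|f_i|\le\eta$ for all $i<j$, then \eqref{normal} yields
\begin{equation}\label{sum}
e^{-C_3s_j}|f_0|\le|f_j|\le e^{C_3s_j}|f_0|,\qquad|\omega_j-\omega_0|\ge\tfrac12|b|s_j .
\end{equation}
Put $s_*=16/|b|$. Choose $c_0$ so small that $f_0(c_0)\ne0$, and that $|\omega_0|\le1$ and $e^{C_3(s_*+1)}|f_0|\le\eta$ on $[-c_0,c_0]$. By induction, all these orbits satisfy $|f_j|\le\eta$ up to and including the first index $j_*$ with $\max_cs_{j_*}(c)\ge s_*$. This index is finite by the lower bound on $|f_j(c_0)|$ in \eqref{sum}.

Let $F_*=F_1^{j_*}$. The continuous function $\omega_{j_*}$ vanishes at $c=0$ and has modulus at least $7>2\pi$ somewhere. So $e^{i\omega_{j_*}}$ covers the unit circle. For small $\eta$ we have $|z-e^{i\omega_{j_*}}|\le1/2$. The support function of the curve $z$ is therefore at least $1/2$ in every direction.
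\end{proof}

\subsection{Proof of Theorem \ref{thmA}}
We use the following standard relaxation fact. Let $Z$ be a continuous map from a compact subset of $\C$ to $\C^k$. Then every $G$-invariant measurable function with values in the convex hull of the range of $Z$ is a weak $L^2$-limit of functions $Z\circ a_j$, with $a_j$ measurable and $G$-invariant. To see this, approximate the function on a fundamental domain of $G$ by one that is constant on small cells. Then split each cell in the proportions of a convex combination, and extend by symmetry.

\begin{proof}[Proof of Theorem \ref{thmA}]
\textbf{Step 1. Control up to a constant phase.} Let $a\in\cA$ with $|a|\le c_0$. By Proposition \ref{ampl}, Lemma \ref{cell} and \eqref{mean}, $z\circ a\in\hK$. By Lemma \ref{algebra}, the same holds for all measurable $G$-invariant $a$ with $|a|\le c_0$. By relaxation, $\hK$ contains every $G$-invariant function of modulus at most $1/2$. It is closed and invariant under scalars, so $\hK=L^2_G$.

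\textbf{Step 2. The constant phase.} Let $\Omega=\{\omega\in\C:|\omega|=1,\ \omega\psi_0\in\cK\}$. By Proposition \ref{flows}, \eqref{trans} and gauge invariance, $\omega\cK\subset\cK$ for $\omega\in\Omega$. Thus $\Omega$ is a nonempty closed subsemigroup of the circle, hence a group.

The set $\{(\zeta,\mathcal N_1\zeta):|\zeta|\le1\}$ spans $\C^2$ and is invariant under multiplication by unit scalars. Its convex hull is therefore a neighbourhood of $0$. Let $|\omega'|=1$. For sufficiently negative $c$, relaxation gives $f_j\in L^2_G$ with
\[
f_j\rightharpoonup e^{\gamma c}\psi_0,\qquad\mathcal N_1f_j\rightharpoonup\omega'e^{\gamma c}\psi_0 .
\]
By Step 1, $\omega_jf_j\in\cK$ for some unit scalars $\omega_j$, and we may assume $\omega_j\to\omega$. Proposition \ref{flows} then gives $\omega\in\Omega$ and $\omega\omega'\in\Omega$. So $\omega'\in\Omega$. It follows that $\cK=\hK=L^2_G$, which proves \eqref{main}.

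\textbf{Step 3. The controllability criterion.} If only the identity of $\T^d$ fixes $\psi_0$, then $\Gamma=\mathbb Z^d$ and $G$ is trivial, so $\Reach(\psi_0)=H^s$. The converse follows from the preservation of symmetries. Every nontrivial group of isometries of $\T^d$ has an element outside a fixed neighbourhood of the identity. By compactness, a limit of symmetric states is therefore symmetric, so the criterion defines an open set. This set is dense, since it contains every state for which the numbers $|\hat\psi_0(k)|$, $|k|\le1$, are nonzero and pairwise distinct.
\end{proof}

\section{Synchronization below the threshold}\label{secB}
\begin{proof}[Proof of Theorem \ref{thmB}]
\textbf{Step 1. A norm on $\C$.} We have $-1\le\kappa<0$ and $|m(t)|\le e^{\kappa t}$. Regarding $\C$ as a real vector space, define the norm
\[
|\zeta|_*=\sup_{t\ge0}e^{-\kappa t}\,|\im(\bar\beta e^{-\alpha t}\zeta)|\quad\text{if }\nu\ne0,\qquad
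|\zeta|_*=|\re\zeta|+|\im(\bar\beta\zeta)|\quad\text{if }\nu=0 .
\]
In both cases $|i|_*=1$ and $|\im(\bar\beta\zeta)|\le|\zeta|_*$. Since $\zeta-h\beta\re\zeta=(1-h)\zeta+ih\im(\bar\beta\zeta)$, we get
\begin{equation}\label{norm}
|e^{-\alpha t}\zeta|_*\le e^{\kappa t}|\zeta|_*\quad(t\ge0),\qquad|\zeta-h\beta\re\zeta|_*\le|\zeta|_*\quad(0\le h\le1).
\end{equation}

\textbf{Step 2. A change of variables.} Work on the maximal time interval on which $\langle\psi\rangle\ne0$ and $\|\psi/\langle\psi\rangle-1\|<\delta_1$, where $\delta_1$ is a small constant. By parabolic smoothing, $\exp(-\gamma\int_0^tu)\psi$ is $C^1$ in $t>0$ with values in every Sobolev space. Let $w$ be a continuous logarithm of $\psi$, and put
\[
q=|\psi|^{-2\sigma},\qquad y=\frac q{\langle q\rangle}-1,\qquad\chi=\im\big(\bar\beta(w-\langle w\rangle)\big),\qquad Z=-\frac\beta{2\sigma}\,y+i\chi .
\]
Then $\langle Z\rangle=0$, and $w=i\chi-\frac\beta{2\sigma}\log(1+y)$ up to a function of $t$. Hence $\|Z\|$ is comparable to $\|\psi/\langle\psi\rangle-1\|$.

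With $\mathcal L=\alpha(\Delta w+\nabla w\cdot\nabla w)$, the equation reads $\partial_tw=\mathcal L-\beta/q+V+\gamma u$. Therefore
\[
\partial_ty=-2\sigma(1+y)\big(\re\mathcal L-\langle(1+y)\re\mathcal L\rangle\big)-\frac{2\sigma}{\langle q\rangle}\,y,\qquad
\partial_t\chi=\im\big(\bar\beta(\mathcal L-\langle\mathcal L\rangle)\big).
\]
Using the algebra property and $\|\nabla Z\|^2\le C\|Z\|\,\|\Delta Z\|$, we obtain
\[
\partial_tZ=\alpha\Delta Z-a(t)\beta\re Z+\mathcal G,\qquad a(t)=\frac{2\sigma}{\langle q\rangle}>0,\qquad\|\mathcal G\|\le C\|Z\|\,\|\Delta Z\| .
\]
The control enters only through $a(t)$, and the term containing $a(t)$ is exactly linear.

\textbf{Step 3. Decay.} Expand $Z$ and $\mathcal G$ in the real basis $\cos(k\cdot x)$, $\sin(k\cdot x)$, with coefficients $Z_j,\mathcal G_j\in\C$ and eigenvalues $\la_j\ge1$. By \eqref{norm}, the right derivative of $|Z_j|_*$ is at most $\kappa\la_j|Z_j|_*+|\mathcal G_j|_*$. If $\delta_1$ is small, then
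\[
\sum_j|\mathcal G_j|_*\le\frac{|\kappa|}2\sum_j\la_j|Z_j|_* .
\]
Integrating and summing shows that $e^{-\kappa t/2}\sum_j|Z_j|_*$ is nonincreasing. This gives the stated estimate on the interval under consideration.

For small $\delta$, the estimate keeps $\|\psi/\langle\psi\rangle-1\|$ below $\delta_1/2$. On that interval we also have $|\psi|\le2|\langle\psi\rangle|$, so
\[
\Big|\frac{d}{dt}\langle\psi\rangle\Big|\le C\big(V+|\gamma u|+\|\psi\|_{L^\infty}^{2\sigma}\big)|\langle\psi\rangle| .
\]
The mean thus cannot reach $0$ while the solution exists. The interval is therefore the whole interval of existence. Finally, all states in $\Reach(\psi_0)$ satisfy $\|\psi-\langle\psi\rangle\|\le\delta_1|\langle\psi\rangle|$, so $\Reach(\psi_0)\ne H^s$.
\end{proof}

\section{Concluding comments}\label{secC}
\subsection{Controllability on bounded domains}
Bounded domains are the subject of another question in \cite[Section 4.1]{ZZ}. By even reflection, Theorem \ref{thmA} covers the cube $(0,\pi)^d$ with Neumann conditions, in the space of states whose even extension belongs to $H^s$. For $d=1$ the criterion is arithmetic. Let $\kappa>0$ and $\psi_0=\sum_{k\ge0}a_k\cos kx\in H^1(0,\pi)$ with $a_0\ne0$. Then the Neumann problem is approximately controllable from $\psi_0$ in $H^1(0,\pi)$, in free time, if and only if $\gcd\{k\ge1:a_k\ne0\}=1$. General domains are not covered, since the waves $p_n$ rely on the flat periodic structure.

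\subsection{Remaining questions on the reachable set}
States of zero mean can have symmetries of the form $\psi_0\circ g=\omega\psi_0$ with $\omega\ne1$. It is natural to expect a version of \eqref{main} that includes them, but we have not proved one. We also do not know what happens on the curves $\kappa=0$, or whether the time in Theorem \ref{thmA} can be taken arbitrarily small.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{contract}]
The map $\mathcal E=F-D_F$ is $C_0r$-Lipschitz on the ball of radius $r$. Take $r$ so small that $\rho+C_0r\le\rho_1:=(1+\rho)/2$. Then $F^i$ maps this ball into the ball of radius $r\rho_1^i$. For small $r$, the Lipschitz constant of $F^j$ is thus at most $\prod_{i<j}(\rho+C_0r\rho_1^i)\le2\rho^j$. Hence $\mathcal E\circ F^i$ fixes $0$ and is $4C_0r\rho^{2i}$-Lipschitz. Now
\[
F^j=D_F^j+\sum_{i<j}D_F^{j-1-i}\,\mathcal E\circ F^i .
\]
Define $\Xi=\Pi_\Lambda+\sum_{i\ge0}\rho^{-1-i}\,\Pi_\Lambda\mathcal E\circ F^i$. It has the stated Lipschitz and symmetry properties, and $\Pi_\Lambda F^j-\rho^j\Xi=O(\rho^{2j})$. On the kernel of $\Pi_\Lambda$ we have $\|D_F\|\le\rho^2/2$, so the same formula gives $(I-\Pi_\Lambda)F^j=O(\rho^{2j})$.
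\end{proof}

\begin{proof}[Proof of Lemma \ref{expand}]
Let $\|\chi-h_j\|\le\frac\varrho2M^{-j}$, and put $x_i=F^{j-i}(\chi)$ for $0\le i\le j$. We claim that $\|x_i\|\le2\varrho M_1^{-i}$. If this holds for the indices above $i$, then
\[
x_i-h_i=D^{j-i}(\chi-h_j)+\sum_{l=i+1}^jD^{l-1-i}(F-D)(x_l)
\]
gives
\[
\|x_i-h_i\|\le\frac\varrho2M^{-i}+\frac{4C_0\varrho^2}{M_1^2-M}\,M_1^{-2i}\le\varrho M_1^{-i},
\]
provided $r_1$ is small. The claim follows by descending induction.

For small $r_1$, the Lipschitz constant of $F^j$ on this ball about $h_j$ is therefore at most $\prod_{i=1}^j(M+2C_0\varrho M_1^{-i})\le2M^j$. Also,
\[
\|F(h_{j+1})-h_j\|\le C_0\varrho^2M_1^{-2j}\le\tfrac\varrho2M^{-j}.
\]
Hence $\|F^{j+1}(h_{j+1})-F^j(h_j)\|\le2C_0\varrho^2(M/M_1^2)^j$, and summation gives \eqref{rate}. The assertion about $\chi_j$ follows from the same Lipschitz bound.
\end{proof}

\end{document}
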